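# Well-Conditioned Affine Coupling Flows Converge in KL Divergence at an Optimal, Dimension-Free Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many well-conditioned affine coupling blocks a normalizing flow needs to fit a distribution. Draxler et al. (2024) proved universality in a surrogate metric, leaving open both convergence of the Kullback–Leibler (KL) loss and the required depth. We show that for every $X\in\mathbb R^D$ with $\mathbb E|X|^2\le D$, a flow of $O(\log(1/\delta))$ blocks has negative log-likelihood at most $h(X+\delta Z)+\delta D$. Here $h$ is differential entropy and $Z$ is standard normal. The depth depends on neither the dimension nor the target, and no padding is used. This gives universality in KL divergence. For targets with bounded Fisher information per dimension, the loss per dimension decays exponentially in depth at a dimension-free rate. A lower bound for $D\ge4$ shows that logarithmic depth is optimal.

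## 1 Introduction

Normalizing flows model a density by an invertible map from the data to a standard normal variable. Affine coupling flows such as RealNVP (Dinh et al., 2017) build this map from blocks that scale and shift half of the coordinates as a function of the other half. In practice, they use far fewer blocks than the data has dimensions.

Draxler et al. (2024, Theorem 5.4) give a universality theorem for well-conditioned blocks. They construct flows for which $\Delta_{\rm affine}$, the loss improvement available from one more block, tends to zero. They name three limitations: the relation to KL convergence is unclear, joint optimization of the blocks is not exploited, and the number of blocks is not bounded. They also point out that a dimension-independent depth is known for Gaussian data.

We address these limitations by choosing all blocks jointly, using ideas from data compression. Our contributions are:

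- We bound the likelihood that well-conditioned affine coupling flows achieve at a given depth, for every distribution with finite second moment and with universal constants (Theorem 5.1).
- We deduce universality in KL divergence. Under a Fisher information bound, $O(\log(1/\varepsilon))$ blocks reach loss $\varepsilon$ per dimension, and $O(\log(D/\varepsilon))$ blocks reach total loss $\varepsilon$ (Corollary 5.2).
- We show that $\Omega(\log(1/\varepsilon))$ blocks are necessary for loss $\varepsilon$ per dimension (Theorem 4.1).

## 2 Related Work

**Table 1.** Guarantees for unpadded affine coupling flows on general targets.

| | Koehler et al. (2021) | Draxler et al. (2024) | Corollary 5.2 |
|---|---|---|---|
| Convergence in | Wasserstein distance | $\Delta_{\rm affine}$ | KL divergence |
| Well-conditioned blocks | no | yes | yes |
| Unbounded support | no | yes | yes |
| Depth | 3 | no bound | $O(\log(1/\varepsilon))$ for every $D$, under a Fisher information bound |

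Teshima et al. (2020) and Koehler et al. (2021) prove universality in weak metrics with blocks whose conditioning deteriorates as the error decreases. Lee et al. (2021) obtain well-conditioned flows for log-concave targets padded with Gaussian coordinates.

Regarding depth, Koehler et al. (2021) represent linear maps of positive determinant by a constant number of couplings. Draxler et al. (2022) prove geometric decay of the part of the loss that is determined by the mean and covariance. Our bound covers the entire loss.

KL guarantees exist for other classes of maps. Álvarez-López et al. (2024) treat neural ODEs. Iske and Schönlieb (2026) show that general bi-Lipschitz maps are universal in total variation, with KL convergence for Gaussian convolutions of compactly supported measures. Neither work bounds the depth of a coupling flow. Our lower bound is a volume comparison of the kind used by Verine et al. (2021).

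Several ingredients of our proof are known. Storing information about one coordinate in another appears in Teshima et al. (2020) and Koehler et al. (2021). Erasing an input by recomputing it from the output is due to Bennett (1973). We also use dithering (Ziv, 1985), random binning (Cover, 1975), and sparse encoders and expanders (Montanari and Mossel, 2008; Mazumdar et al., 2015). Lipschitz extension is used to build stable decoders by Wu and Verdú (2010) and Cohen et al. (2022). We combine these ideas into a coupling flow whose constants are independent of the dimension.

## 3 Background

**Affine coupling flows.** Let $D=2m$ and write $x=(b,a)\in\mathbb R^m\times\mathbb R^m$. A *block* is a map
$$(b,a)\mapsto\big(b,\;e^{u(b)}\odot a+t(b)\big),$$
or the same map with the halves exchanged. The unchanged half is *passive* and the other is *active*. The conditioners $u,t:\mathbb R^m\to\mathbb R^m$ are finite ReLU networks. The exchange can be implemented by the fixed rotation $(b,a)\mapsto(a,-b)$, so no learned rotations are needed.

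A *flow* $f$ is a composition of blocks. With $\gamma$ the standard normal density, it defines the density
$$p_f(x)=\gamma(f(x))\det f'(x),$$
where $\log\det f'(x)$ is the sum of all entries of all $u$ along the trajectory of $x$.

**Loss.** For $X\sim p$ with finite entropy,
$$\mathcal D_{\rm KL}(p\|p_f)=\mathbb E[-\log p_f(X)]-h(X).$$
Likelihoods of high-dimensional models are usually reported per dimension, which corresponds to $\mathcal D_{\rm KL}/D$. We write $\mathcal J(p)=4\int|\nabla\sqrt p|^2$ for the Fisher information.

**Conditioning.** All Lipschitz constants refer to the Euclidean norm $|\cdot|$. The maximum norm is $|\cdot|_\infty$.

**Definition 3.1.** Let $L>1$ and $R\ge1$. A flow is *$(L,R)$-conditioned* if each block satisfies the following:

1. On all of $\mathbb R^m$, we have $|u|_\infty\le\log L$, and $u,t$ are $(\log L)$-Lipschitz.
2. The block is $L$-bi-Lipschitz on the image of $[-R,R]^D$ under the preceding blocks.

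## 4 Limits of Well-Conditioned Flows

We first explain why the second condition restricts the domain. Affine blocks generally have no global Lipschitz bound (Behrmann et al., 2021). Indeed, such a bound requires
$$\big|(e^{u(b)}-e^{u(\tilde b)})\odot a+t(b)-t(\tilde b)\big|\le L|b-\tilde b|\qquad\text{for all }a,b,\tilde b,$$
which forces $u$ to be constant. The flow then has constant Jacobian determinant, and such flows are not universal in KL divergence (Draxler et al., 2024, Theorem 4.2). A KL version of their universality theorem must therefore read "bi-Lipschitz" on a restricted domain. We allow any cube, at a cost logarithmic in its radius. The loss is always measured on all of $\mathbb R^D$.

Conditioning also limits the speed of convergence.

**Theorem 4.1.** *Let $D\ge4$ be even, $L>1$ and $n\ge0$. There is a smooth positive density $p$ with $\mathbb E_p|X|^2\le D$ and $\mathcal J(p)\le2D$ such that every flow of at most $n$ blocks with scale factors at most $L$ satisfies*
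$$\mathcal D_{\rm KL}(p\|p_f)\ge\frac{D}{4800}\,L^{-2n}.$$
*This remains true with arbitrary rotations between the blocks.*

The target has a narrow peak that the flow cannot expand quickly enough. The proof is in Appendix A.

## 5 Dimension-Free Universality of Affine Coupling Flows

### 5.1 Convergence Rate

Our main result needs no smoothness, and the data need not have a density.

**Theorem 5.1.** *There is a universal constant $C$ with the following property. Let $D\ge2$ be even, let $X\in\mathbb R^D$ satisfy $\mathbb E|X|^2\le D$, and let $Z\sim\gamma$ be independent of $X$. For all $L>1$, $R\ge1$ and $0<\delta\le1/2$, there is an $(L,R)$-conditioned flow $f$ with at most*
$$C\Big(1+\frac{\log(R/\delta)}{\log L}\Big)$$
*blocks such that*
$$\mathbb E[-\log p_f(X)]\le h(X+\delta Z)+\delta D.\tag{1}$$

Up to $\delta D$, the loss is thus at most the entropy that the data gains from noise of size $\delta$. This size is exponentially small in the depth.

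**Corollary 5.2.** *Fix $L>1$ and $R\ge1$.*

1. *For every density $p$ with finite second moment and finite entropy, there are $(L,R)$-conditioned flows $f_n$ with $\mathcal D_{\rm KL}(p\|p_{f_n})\to0$.*
2. *Suppose $\mathbb E_p|X|^2\le D$ and $\mathcal J(p)\le\kappa D$ with $\kappa\ge1$. For $0<\varepsilon\le1/2$, an $(L,R)$-conditioned flow with at most $C(1+\log(R\kappa/\varepsilon)/\log L)$ blocks achieves $\mathcal D_{\rm KL}(p\|p_f)\le\varepsilon D$, where $C$ is universal.*

Since $\Delta_{\rm affine}$ never exceeds the loss, part 1 implies $\Delta_{\rm affine}\to0$, the conclusion of Draxler et al. (2024). Finite entropy here amounts to a finite initial loss, which their proof also uses. Continuity and full support are no longer needed.

For fixed $L$, $R$ and $\kappa\ge2$, part 2 and Theorem 4.1 show that the worst-case depth is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$, uniformly over even $D\ge4$. Replacing $\varepsilon$ by $\varepsilon/D$ gives total loss $\varepsilon$ at depth $O(\log(D/\varepsilon))$.

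### 5.2 Construction

We outline the argument here and give the full proof in Appendix B.

After a random shift and a contraction of the tails, we round the data to a grid. This gives a word $c$ of $m$ letters and a residual. We assign to each word a box in the unit cube whose volume is, up to a factor $e^{O(\delta m)}$, at least the probability of the word. The flow copies $c$ to the passive half, moves the active half into the box of $c$, and erases the copy by decoding $c$ from the new position. A coordinatewise quantile map finishes the transport. The cost is essentially the entropy of $c$.

The difficulty is to encode and decode with Lipschitz constants independent of $D$. We let each side of the box be a random function of a bounded number of letters, selected by an expander. Nearby words then get nearby boxes, and distant words get distant boxes with high probability. Kirszbraun's theorem turns these two properties into Lipschitz conditioners.

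These conditioners are accurate only in mean square. That suffices, because the negative log-likelihood depends only on $\mathbb E|f(X)|^2$ and on the expected sum of the log-scales. We obtain fifteen blocks with constants polynomial in $1/\delta$. Each factors exactly into logarithmically many well-conditioned blocks.

**Limitations.** Theorem 5.1 is an existence result and makes no claim about greedy or gradient-based training. It does not bound the size of the conditioners, which can be exponential in $D$. The constant $C$ from our proof is very large. Finally, $L$ bounds the individual blocks. For the whole flow, the resulting bi-Lipschitz bound on the cube is $(LR/\delta)^C$, which is independent of $D$ but grows with the accuracy.

## 6 Conclusion

Well-conditioned affine coupling flows are universal in the loss on which they are trained. Under second-moment and Fisher information bounds, the depth needed for a given loss per dimension is logarithmic in the accuracy and independent of the dimension. It remains to find out for which targets the conditioners can also be kept small.

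## A Proof of Theorem 4.1

Let $\beta=L^{-2n}/1200$ and $p=(1-\beta)\mathcal N(0,I)+\beta\mathcal N(0,\beta I)$. Its second moment is at most $D$, and convexity of Fisher information gives $\mathcal J(p)\le2D$.

Let $A$ be the centered ball of radius $\sqrt{2\beta D}$. Markov's inequality gives $p(A)\ge\beta/2$. The volume of $A$ is $(4\pi\beta m)^m/m!\le(4\pi e\beta)^m$, and $p_f\le(2\pi)^{-m}L^{nm}$ everywhere. Hence $p_f(A)\le(2e\beta L^n)^m$. Since $m\ge2$,
$$\frac{p(A)}{e\,p_f(A)}\ge\frac{(\beta/(2e))^{m/2}}{(2e\beta L^n)^m}=\Big(\frac{1200}{8e^3}\Big)^{m/2}\ge e^m.$$
Data processing for the partition $\{A,A^c\}$ and the inequality $(1-s)\log(1-s)\ge-s$ give
$$\mathcal D_{\rm KL}(p\|p_f)\ge p(A)\log\frac{p(A)}{e\,p_f(A)}\ge\frac{\beta D}{4}.\qquad\square$$

## B Proofs on Dimension-Free Universality

### B.1 Underlying Results and Notation

We use the following known results.

- A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant (Kirszbraun, 1934).
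- Every continuous piecewise affine function with finitely many pieces is a finite ReLU network (Arora et al., 2018).
- Write $\operatorname{Ent}_\mu(\varphi)=\int\varphi\log\varphi\,d\mu-(\int\varphi\,d\mu)\log\int\varphi\,d\mu$. For smooth positive $\varphi$, we have $\operatorname{Ent}_\gamma(\varphi)\le\frac12\int|\nabla\varphi|^2/\varphi\,d\gamma$ (Gross, 1975). The same inequality holds for the uniform measure on a unit cube, because it is the image of $\gamma$ under a 1-Lipschitz map.
- For $s>0$, de Bruijn's identity states $\frac{d}{ds}h(X+\sqrt sZ)=\frac12\mathcal J(X+\sqrt sZ)$. Adding an independent vector does not increase Fisher information (Stam, 1959).

Throughout, $C$ denotes universal constants. Since $h(X+\delta Z)$ is nondecreasing in $\delta$, it suffices to prove (1) with error $C\delta D$, for $\delta$ below a universal constant and with $1/\delta$ an odd integer. Set
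$$M=\delta^{-5},\qquad B=M^5.$$

For vectors in $\mathbb R^m$ or $\mathbb R^{2m}$, put $\|v\|=|v|/\sqrt m$. For random vectors, put $\|v\|_2=(\mathbb E\|v\|^2)^{1/2}$. We regard $x=(b,a)$ as a list of $m$ *pairs* $x_i=(b_i,a_i)$. For two lists of length $m$, let $d(\cdot,\cdot)$ be the fraction of indices at which they differ. The *$N$-intervals* are the $N$ intervals of the form $[s,s+1/N)$ that partition $[-\frac12,\frac12)$.

### B.2 Rounding and Tails

Let $V=\delta^{-4}(X+\delta Z)$ and $Y=\lfloor V+\frac12\rfloor\in\mathbb Z^D$. Write $P_Y$ for the law of $Y$ and $H(Y)$ for its entropy. We have $\|V\|_2^2\le4\delta^{-8}$. Given $X$ and the other coordinates of $Z$, each coordinate of $V$ has density at most $\delta^3$.

**Lemma B.1.** *We have $P_Y\le\delta^{3D}$ and $H(Y)\le h(X+\delta Z)+4D\log(1/\delta)+\delta D$.*

*Proof.* The density $\varphi$ of $V$ is at most $\delta^{3D}$, which gives the first claim. The difference $H(Y)-h(V)$ is the sum of $\operatorname{Ent}(\varphi)$ over the unit cubes of the grid. It is therefore at most $\mathcal J(V)\le\mathcal J(\delta^{-3}Z)=\delta^6D$. Finally, $h(V)=h(X+\delta Z)+4D\log(1/\delta)$. $\square$

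Let $x^0$ be obtained from $V$ by replacing every pair outside the square $\mathsf Q=[-M/2,M/2)^2$ with the point $\star=(2M,0)$. By Markov's inequality, the expected fraction of replaced pairs is at most $16\delta^2$.

Three blocks approximate this replacement. We also clip the noise, so that it can later be replaced by a bounded shift.

**Lemma B.2.** *Let $0<\tau\le1/M$, $K=\lceil\tau^{-7}\rceil$ and $\omega=K^{-3}$. Let $\bar Z$ be $Z$ with each coordinate clipped to $[-1/\omega,1/\omega]$, and put $\bar V=\delta^{-4}(X+\delta\bar Z)$. There is a flow $G$ of three blocks, with $e^{|u|_\infty}$, $|t|_\infty$, $\operatorname{Lip}u$ and $\operatorname{Lip}t$ at most $\tau^{-C}$, such that*
$$\|G(\bar V)-x^0\|_2\le\tau,\qquad\mathbb E\log\det G'(\bar V)\ge-Cm\delta^2\log(1/\tau).$$

*Proof.* Define a measure on the plane by
$$\nu(E)=\frac1m\sum_i\mathbb E\big[(1+|V_i|^2)\mathbf 1\{V_i\in E\}\big].$$
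Its mass is at most $M^2$. The strips $\{(b,a):|\omega a+2Mj|<M\}$, $j=1,\dots,K$, are disjoint. One of them, $E=\{|\omega a+\rho|<M\}$ with $2M\le\rho\le2MK$, therefore has $\nu(E)\le M^2/K$.

Let $\chi(s)$ be $0$ for $|s|\le M/2$, be $1$ for $|s|\ge M/2+\omega$, and be affine in between. On each pair, define $G(b,a)=(b_1,a_2)$ by
$$a_1=\omega^{\chi(b)}a+\rho\chi(b),\qquad b_1=\omega^{\chi(a_1)}b+2M\chi(a_1),\qquad a_2=\omega^{\chi(b_1)}a_1.$$
These blocks have the stated bounds, and $|G(x)|\le|x|+2\rho$ for every pair $x$. On $\mathsf Q$, all three are the identity. A pair $x=(b,a)\notin\mathsf Q$ falls under one of four cases.

1. One of $|a|,|b|$ lies in $[M/2,M/2+\omega]$. Then $|G(x)-\star|\le C\rho(1+|x|)$. By the conditional density bound, this set has $\nu$-measure at most $C\omega M^2$.
2. $|b|<M/2$ and $|a|>M/2+\omega$. Then $G(x)=\star+\omega x$.
3. $|b|>M/2+\omega$ and $x\notin E$. Then $a_1=\omega a+\rho$ has $|a_1|\ge M$, so $b_1=\omega b+2M$. If $\omega|b|\le M$, then $a_2=\omega a_1$. Otherwise $|a_2|\le|a_1|\le\omega|a|+\rho\omega|b|$. In both situations, $|G(x)-\star|\le C\omega\rho(1+|x|)$.
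4. $|b|>M/2+\omega$ and $x\in E$. Then $|a_2|\le M$, so $|G(x)-\star|\le CM(1+|x|)$.

Squaring and integrating gives $\|G(V)-x^0\|_2^2\le CM^4(K^2\omega+1/K)$.

The event that pair $i$ is clipped is independent of $X$, and the integral of $1+|Z_i|^2$ over it is at most $C\omega$. On this event,
$$|G(\bar V_i)-G(V_i)|\le C\rho\delta^{-4}(1+|X_i|+|Z_i|).$$
Thus $\|G(\bar V)-G(V)\|_2^2\le CM^4K^2\omega$. The total squared error is at most $CM^4/K\le C\tau^3\le\tau^2$.

A pair contributes at least $3\log\omega$ to the log-determinant. It contributes zero unless it is replaced or clipped, and the expected fraction of such pairs is at most $C\delta^2$. $\square$

Write $x^0=(y+r,\;y'+r')$ with $y,y'\in\mathbb Z^m$ and $r,r'\in[-\frac12,\frac12)^m$. Define the random word
$$c=My+y'.$$
Its letters lie in an alphabet $\Sigma\subset[-2M^2,2M^2]$ of size $M^2+1$. Since $|y_i'|<M/2$, the letter $c_i$ determines $y_i$. Since $M$ is odd, $\mathsf Q$ is a union of grid cells, so $c$ is a function of $Y$.

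### B.3 A Code with Stable Encoding and Decoding

**Lemma B.3.** *Let $0<\beta,\tau\le\delta^3$. One can assign to each word $\alpha\in\Sigma^m$ a positive multiple $N(\alpha)\le B$ of $M$ and $N(\alpha)$-intervals $I_1(\alpha),\dots,I_m(\alpha)$ with the following properties. Write $F_i(\alpha)$ for the midpoint of $I_i(\alpha)$, and put $W=F(c)+r'/N(c)$.*

*(a) $m\,\mathbb E\log N(c)\le H(Y)+6\delta m$.*

*(b) With probability at least $1-\beta/\delta^2$, every $\alpha$ with $d(\alpha,c)\le\beta$ satisfies $N(\alpha)=N(c)$ and $d(F(\alpha),F(c))\le3\beta/\tau^2$.*

*(c) With probability at least $1-\tau$, every $\alpha$ such that $W_i\in I_i(\alpha)$ for all but at most $\tau^3m$ indices satisfies $d(\alpha,c)\le\tau$.*

*Proof.* **Code lengths.** Let $P_c$ be the law of $c$, and let $\lambda=\log(|\Sigma|/\delta)$. Define
$$\iota(\alpha)=\max\Big\{6\log\tfrac1\delta,\ \min_{\alpha'}\big[-\tfrac1m\log P_c(\alpha')+\lambda\,d(\alpha,\alpha')\big]\Big\}.$$
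This function is $\lambda$-Lipschitz for $d$. It is at most $2\lambda$, because some word has probability at least $|\Sigma|^{-m}$. Since $P_Y(Y)\le\min\{P_c(c),\delta^{6m}\}$, we have $m\,\mathbb E\iota(c)\le H(Y)$. Moreover,
$$\sum_\alpha e^{-m\iota(\alpha)}\le\sum_{\alpha'}P_c(\alpha')\sum_\alpha e^{-\lambda m\,d(\alpha,\alpha')}\le(1+\delta)^m.$$

For an offset $\xi\in[0,1)$, define the *class* $\ell(\alpha)=\lceil\iota(\alpha)/\delta+\xi\rceil$. Let $N_\ell$ be the least multiple of $M$ that is at least $e^{\delta(\ell+3)}$, and set $N(\alpha)=N_{\ell(\alpha)}$. Because $e^{\iota}\ge M/\delta$,
$$e^{\iota+3\delta}\le N\le e^{\iota+6\delta}\le B.$$
This proves (a) and gives
$$\sum_\alpha N(\alpha)^{-m}\le e^{-2\delta m}.\tag{2}$$

The class is constant on the $d$-ball of radius $\beta$ around $c$, unless $\iota(c)/\delta+\xi$ is within $\lambda\beta/\delta$ of an integer. For uniform $\xi$, this exception has probability at most $2\lambda\beta/\delta\le\beta/\delta^2$. Fix a value of $\xi$ for which this bound holds.

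**Case 1: $m\le\tau^{-2}$.** We make the boxes $\prod_iI_i(\alpha)$ disjoint. If class $\ell$ has $n_\ell>0$ words, reserve for it $\lceil n_\ell/N_\ell^{m-1}\rceil$ consecutive $N_\ell$-intervals of the first axis. The slab above them contains at least $n_\ell$ grid boxes.

Place these slabs one after another. Rounding up and aligning with the grid cost at most $2/N_\ell$ per class. Every occurring class has $e^{\delta\ell}\ge\delta^{-6}$, so by (2) the total length is at most
$$e^{-2\delta m}+\frac{2\delta^6}{1-e^{-\delta}}\le1.$$
The boxes therefore fit. Since $\tau^3m<1$, disjointness gives (c). Property (b) follows from $d(F(\alpha),F(c))\le m\,d(\alpha,c)$.

**Case 2: $m>\tau^{-2}$.** Take $k=\lceil2/\tau^2\rceil$ independent uniform permutations $\sigma_1,\dots,\sigma_k$ of $\{1,\dots,m\}$. Call $(\sigma_1(i),\dots,\sigma_k(i))$ the *window* of $i$.

For sets $A,A'$ of size at least $\tau m$, the probability that all windows of indices in $A'$ miss $A$ is at most $(1-\tau)^{\tau mk}\le e^{-2m}$. There are at most $4^m<e^{2m}$ pairs of sets. We can thus fix the permutations so that each set of size at least $\tau m$ is missed by fewer than $\tau m$ windows.

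For every index $i$, class $\ell$ and string in $\Sigma^k$, draw an independent uniform $N_\ell$-interval. Let $I_i(\alpha)$ be the interval drawn for $i$, $\ell(\alpha)$ and the letters of $\alpha$ in the window of $i$. Each position belongs to at most $k\le3/\tau^2$ windows, so (b) holds for every draw.

For (c), fix an outcome $(c,r')$ and a word $\alpha$ with $d(\alpha,c)>\tau$. Condition on the intervals of $c$, which determine $W$. The two words differ in at least $(1-\tau)m$ windows. For those indices, the events $W_i\in I_i(\alpha)$ are independent and have probability $1/N(\alpha)$.

There are at most $(e/\tau)^{\tau m}$ sets of at most $\tau m$ exceptional indices. Hence $\alpha$ violates (c) with probability at most
$$(e/\tau)^{\tau m}N(\alpha)^{-(1-2\tau)m}\le e^{\delta m}N(\alpha)^{-m},$$
where we used $N\le\delta^{-25}$ and $\tau\le\delta^3$. By (2), the sum over $\alpha$ is at most $e^{-\delta m}\le e^{-1/\tau}\le\tau$. Averaging over $(c,r')$ shows that some draw satisfies (c). $\square$

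### B.4 Ten Ideal Steps

We need an approximate quantile function. Let $\Gamma$ and $\gamma_1$ be the standard normal distribution function and density on $\mathbb R$. Set
$$z_j=\Gamma^{-1}\big(\delta+(1-2\delta)j/M\big),\qquad j=0,\dots,M.$$
Let $g$ map the $j$-th $M$-interval increasingly and affinely onto $[z_{j-1},z_j)$. Write $J(s)$ for the index of the $M$-interval containing $s$. Both functions act coordinatewise on vectors.

On $[z_0,z_M]$ we have $|z|\le1/\delta$ and $\gamma_1(z)\ge\delta/2$, the latter because $1-\Gamma(|z|)\le2\gamma_1(z)$. By the mean value theorem, the slope of $g$ on piece $j$ is $(1-2\delta)/\gamma_1(\zeta)$ for some $\zeta\in[z_{j-1},z_j]$. Thus $1\le g'\le2/\delta$, and $\log\gamma_1\circ g$ varies by at most $2/(\delta^2M)\le\delta$ on each piece. Consequently,
$$\gamma_1(g(s))\,g'(s)\ge e^{-4\delta}.\tag{3}$$

We define random states $x^1,\dots,x^{10}$, starting from $x^0=(y+r,y'+r')$:

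| Step $j$ | Passive half $v$ | Resulting state $x^j$ |
|---|---|---|
| 1 | $y+r$ | $(y+r,\ c+r')$ |
| 2 | $c+r'$ | $(c+r,\ c+r')$ |
| 3 (encode) | $c+r$ | $(c+r,\ W)$ |
| 4 (erase) | $W$ | $(r,\ W)$ |
| 5 | $W$ | $(r+MJ(W),\ W)$ |
| 6 | $r+MJ(W)$ | $(r+MJ(W),\ g(W))$ |
| 7 | $g(W)$ | $(r,\ g(W))$ |
| 8 | $r$ | $(r,\ g(W)+MJ(r))$ |
| 9 | $g(W)+MJ(r)$ | $(g(r),\ g(W)+MJ(r))$ |
| 10 | $g(r)$ | $(g(r),\ g(W))$ |

Each step changes its active half by $a\mapsto e^U\odot a+T$, with random parameters $\Psi=(U,T)$:

- Step 3 has $U_i=-\log N(c)$ and $T=F(c)-c/N(c)$.
- Steps 6 and 9 use the log-slope and intercept of the relevant piece of $g$.
- All other steps have $U=0$. In steps 1, 2 and 4, the translations are $My$, $c-y$ and $-c$.

In every step,
$$|x^{j-1}|_\infty,\ |x^j|_\infty,\ |T|_\infty,\ e^{|U|_\infty}\le B,\tag{4}$$
regardless of the parameters $\beta,\tau$ of the code.

The steps are not yet blocks, since $\Psi$ need not be a Lipschitz function of $v$. The following property will substitute for this.

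**Definition B.4.** A step is *$(\theta,\tau)$-stable* if there is an event of probability at least $1-\tau$ on which any two outcomes with $\|v-\tilde v\|\le\theta$ satisfy $d(\Psi,\tilde\Psi)\le\tau$.

Fix the tolerances
$$\tau_{10}=B^{-24},\qquad\tau_{j-1}=\tau_j^{51}\quad(j=10,\dots,1).$$
All are universal powers of $\delta$. Use the code of Lemma B.3 with $\tau=\tau_4/2$ and $\beta=\tau_3^3$.

**Lemma B.5.** *Step $j$ is $(\tau_j^{16},\tau_j)$-stable for $j=1,\dots,10$.*

*Proof.* We associate to each passive coordinate $v_i$ an interval containing it, called its *cell*:

- In steps 1–3, it is the unit interval around the nearest integer.
- In step 4, it is $I_i(c)$.
- In steps 5 and 8, it is an $M$-interval.
- In steps 6 and 9, it is the interval of length $M$ around the nearest multiple of $M$.
- In steps 7 and 10, it is the image of an $M$-interval under $g$.

Except in step 4, the possible cells of a step are disjoint. In step 3, the cell determines $c_i$. In the steps other than 3 and 4, it determines $\Psi_i$.

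Let $\mu_i$ be the smaller of the distances of $r_i$ and $r_i'$ from the endpoints of the $M$-intervals. In every step, $v_i$ has distance at least $\mu_i/B$ from the endpoints of its cell. This follows from $N\le B$, $g'\ge1$, $|g|\le M/4$, and the fact that $I_i(c)$ lies within one $M$-interval because $M$ divides $N(c)$.

A replaced pair has $\mu_i=1/(2M)$, since $M$ is odd. For the other pairs, we use the density bound on $V$. This gives, for all $s>0$,
$$\mathbb P(\mu_i\le s)\le4(M^2+1)s+2Ms\le Bs.$$
For $s\le1/(2B)$, let $\Omega_s$ be the event that at most $sm/2$ indices have $\mu_i\le s^3$. Markov's inequality gives $\mathbb P(\Omega_s)\ge1-s$. If $\|v-\tilde v\|\le s^5$, at most $s^2m\le sm/2$ indices have $|v_i-\tilde v_i|>s^4$. Since $s^4<s^3/B$, we conclude:

$(*)$ For an outcome in $\Omega_s$ and any $\tilde v$ with $\|v-\tilde v\|\le s^5$, the coordinate $\tilde v_i$ lies in the cell of $v_i$ for all but at most $sm$ indices.

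For $j\ne3,4$, the claim follows by taking $s=\tau_j$.

For step 3, intersect $\Omega_\beta$ with the event of Lemma B.3(b). The complement has probability at most $\beta+\beta/\delta^2\le\tau_3$. Two outcomes in the intersection with $\|v-\tilde v\|\le\beta^5=\tau_3^{15}$ have $d(c,\tilde c)\le\beta$ by $(*)$. They therefore share $N$, and $d(\Psi,\tilde\Psi)\le\beta+3\beta/\tau^2\le\tau_3$.

For step 4, intersect $\Omega_{\tau^3}$ with the event of Lemma B.3(c). The complement has probability at most $2\tau=\tau_4$. Take two outcomes in the intersection with $\|W-\tilde W\|\le\tau_4^{16}\le\tau^{15}$. Applying $(*)$ to the second gives $W_i\in I_i(\tilde c)$ for all but at most $\tau^3m$ indices. Hence $d(\Psi,\tilde\Psi)=d(c,\tilde c)\le\tau$. $\square$

### B.5 From Stable Steps to Neural Networks

**Lemma B.6.** *For a $(\theta,\tau)$-stable step satisfying (4), there is a ReLU network $\psi=(u,t)$ with $|u|_\infty\le\log B$ and $|t|_\infty\le B$ everywhere, such that*
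$$\operatorname{Lip}\psi\le7B/\theta,\qquad\|\psi(v)-\Psi\|_2\le16B\sqrt\tau.$$

*Proof.* By (4), $\|\Psi-\tilde\Psi\|\le3B\sqrt{d(\Psi,\tilde\Psi)}$. Any two outcomes in the stability event therefore satisfy
$$\|\Psi-\tilde\Psi\|\le3B\big(\|v-\tilde v\|/\theta+\sqrt\tau\big).\tag{5}$$
Choose a maximal family of such outcomes whose passive halves have mutual distance at least $\theta\sqrt\tau$. It is finite because $v$ is bounded. On this family, $v\mapsto\Psi$ is $6B/\theta$-Lipschitz by (5). Extend it by Kirszbraun's theorem and clip its coordinates to the required ranges. Call the result $\psi_0$.

Every outcome in the event has its passive half within $\theta\sqrt\tau$ of that of a member of the family. Thus (5) gives $\|\psi_0(v)-\Psi\|\le12B\sqrt\tau$ on the event. Off the event, the error is at most $3B$. Hence $\|\psi_0(v)-\Psi\|_2\le15B\sqrt\tau$.

Now mollify $\psi_0$ and interpolate it affinely on the standard triangulation of a fine grid in $[-B,B]^m$. Both operations preserve the range bounds. As the grid is refined, the interpolant and its derivative converge uniformly to the mollified function and its derivative. We can therefore keep the Lipschitz constant below $7B/\theta$ and change the values on the cube by at most $B\sqrt\tau$. Precomposing with coordinatewise clipping to the cube gives a continuous piecewise affine map with finitely many pieces, hence a ReLU network. $\square$

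### B.6 Factoring a Block into Well-Conditioned Blocks

**Lemma B.7.** *Let $S\ge3$ and $k=\lceil6\log S/\log L\rceil$. A block with $|u|_\infty\le\log S$ and $\operatorname{Lip}u,\operatorname{Lip}t\le S$ equals an $(L,S)$-conditioned flow of $6k$ blocks.*

*Proof.* Apply each of the following six updates $k$ times before moving to the next:
$$b\leftarrow S^{1/k}b,\qquad a\leftarrow S^{-5/k}a,\qquad a\leftarrow e^{u(b/S)/k}\odot a,$$
$$a\leftarrow a+\frac{t(b/S)}{kS^5},\qquad a\leftarrow S^{5/k}a,\qquad b\leftarrow S^{-1/k}b.$$
Their composition is the given block. All log-scales have absolute value at most $5\log S/k\le\log L$. All conditioners have Lipschitz constant at most $1/k\le\log L$.

Points starting in $[-S,S]^D$ have $|a|_\infty\le S^{-3}$ throughout the third group. For two such points and $w=u(\cdot/S)/k$,
$$e^{w(b)}\odot a-e^{w(\tilde b)}\odot\tilde a=e^{w(b)}\odot(a-\tilde a+\zeta),\qquad\zeta=(1-e^{w(\tilde b)-w(b)})\odot\tilde a.$$
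Here $|\zeta|\le S^2k^{-1}|b-\tilde b|\,S^{-3}=|b-\tilde b|/(kS)$.

In all six groups, a block thus perturbs the difference of two points by a relative amount of at most $1/(kS)$. It then multiplies the result by a diagonal matrix with entries in $[S^{-5/k},S^{5/k}]$. Its bi-Lipschitz constant on the relevant set is at most
$$S^{5/k}e^{2/(kS)}\le S^{6/k}\le L.\qquad\square$$

### B.7 Proof of Theorem 5.1

Apply Lemma B.2 with tolerance $\tau_0$. Let $\psi_j$ be the network that Lemmas B.5 and B.6 provide for step $j$. Define a flow $\Phi$ of fifteen blocks: two that multiply the input by $\delta^{-4}$, the three blocks of $G$, and the ten blocks with conditioners $\psi_1,\dots,\psi_{10}$.

**The flow follows the ideal steps.** Feed $X+\delta\bar Z$ into $\Phi$. Let $\hat x^0=G(\bar V),\hat x^1,\dots,\hat x^{10}$ be the resulting states, and let $\hat v^j$ be the passive half at step $j$. Put
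$$e_j=\|\hat x^j-x^j\|_2,\qquad\eta_j=\|\psi_j(\hat v^j)-\Psi^j\|_2.$$
We show by induction that $e_j,\eta_j\le\tau_j^{1/3}$. Lemma B.2 gives $e_0\le\tau_0^{1/3}$. If $e_{j-1}\le\tau_{j-1}^{1/3}=\tau_j^{17}$, then
$$\eta_j\le7B\tau_j^{-16}e_{j-1}+16B\sqrt{\tau_j}\le23B\sqrt{\tau_j}.$$
The error in the new active half is
$$e^{u}\odot(\hat a-a)+(e^{u}-e^{U})\odot a+(t-T),$$
with $u,t$ evaluated at $\hat v^j$. Using (4), $|u|_\infty\le\log B$ and $\tau_j\le B^{-24}$, we get
$$e_j\le(1+B)e_{j-1}+2B^2\eta_j\le48B^3\sqrt{\tau_j}\le\tau_j^{1/3}.$$
This completes the induction. In particular, all $e_j$ and $\eta_j$ are at most $B^{-8}$.

It follows that $\frac12\mathbb E|\hat x^{10}|^2\le\frac12\mathbb E|x^{10}|^2+\delta m$. By Cauchy–Schwarz, the expected sum of the log-scales in the last ten blocks differs from its ideal value by at most $m\sum_j\eta_j\le\delta m$.

**The likelihood.** By (3), every outcome of the ideal steps satisfies
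$$\begin{aligned}-\log\gamma(x^{10})-\sum_{j,i}U^j_i&=m\log N(c)-\sum_i\log\big[\gamma_1(g(r_i))g'(r_i)\,\gamma_1(g(W_i))g'(W_i)\big]\\&\le m\log N(c)+8\delta m.\end{aligned}$$
Take expectations and use Lemma B.3(a). Adding the two errors above and the contributions of $G$ and of the initial scaling gives
$$\mathbb E[-\log p_\Phi(X+\delta\bar Z)]\le H(Y)+16\delta m+Cm\delta^2\log\tfrac1{\tau_0}-4D\log\tfrac1\delta.$$
By Lemma B.1 and $\log(1/\tau_0)\le C\log(1/\delta)$, the right-hand side is at most $h(X+\delta Z)+C\delta D$.

**Removing the noise.** The function $-\log p_\Phi$ is bounded below, and $\bar Z$ is independent of $X$. By Fubini's theorem, there is a fixed $z$ with $|z|_\infty\le1/\omega\le\delta^{-C}$ such that $f(x)=\Phi(x+\delta z)$ satisfies
$$\mathbb E[-\log p_f(X)]\le h(X+\delta Z)+C\delta D.$$
The shift is absorbed into the first two blocks.

**Conditioning.** In all fifteen blocks of $f$, the quantities $e^{|u|_\infty}$, $|t|_\infty$, $\operatorname{Lip}u$ and $\operatorname{Lip}t$ are at most $\delta^{-C}$. Trajectories starting in $[-R,R]^D$ therefore stay in $[-S,S]^D$, where $S=R\delta^{-C}$ with a larger universal $C$. Apply Lemma B.7 to each block. This represents the same map $f$ as an $(L,R)$-conditioned flow with
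$$90\Big\lceil\frac{6\log S}{\log L}\Big\rceil\le C\Big(1+\frac{\log(R/\delta)}{\log L}\Big)$$
blocks. $\square$

### B.8 Proof of Corollary 5.2

As $\delta\to0$, the vector $X+\delta Z$ converges to $X$ in distribution, and its second moment converges too. Lower semicontinuity of $\mathcal D_{\rm KL}(\cdot\|\gamma)$ therefore gives
$$\limsup_{\delta\to0}h(X+\delta Z)\le h(X).\tag{6}$$

For part 1, first contract the data with finitely many constant-scale blocks until $\mathbb E|X|^2\le D$. With scale factors in $[1/L,1]$, these blocks satisfy Definition 3.1 and map $[-R,R]^D$ into itself. KL divergence is invariant under this change of variables. The claim follows from (1) and (6).

For part 2, de Bruijn's identity and (6) give $h(X+\delta Z)-h(X)\le\delta^2\kappa D/2$. Theorem 5.1 with $\delta=\varepsilon/(2\kappa)$ then yields
$$\mathcal D_{\rm KL}(p\|p_f)\le(\delta^2\kappa/2+\delta)D\le\varepsilon D$$
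with the stated number of blocks. $\square$
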